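# Bilevel Total Variation Learning with Artificial Diffusion: M-Stationarity and Mesh Convergence of Hypergradients for BV Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of a scalar total variation weight in function space. The lower level is posed on a convex planar domain, contains a fixed artificial diffusion, and has a bounded datum of bounded variation. The total variation is not smoothed. We prove that every positive local minimizer is M-stationary, with a pointwise condition on the biactive set and without a constraint qualification, and that strong stationarity can fail. We then show that the exact hypergradients of the forward difference and linear finite element discretizations converge to the continuous hypergradient in every $L^s$, $s<\infty$, on compact intervals of positive weights. Neither result assumes anything about the flat regions of the solution. For quasi-uniform finite elements, we also derive a stationarity system for limits of discrete strongly stationary points. Under strict complementarity, and if the nonflat region has finitely many components, the finite element hypergradients converge along every sequence of weights tending to the given one.

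**Key words.** Bilevel optimization, total variation, complementarity constraints, M-stationarity, mesh refinement.

**AMS subject classifications.** 49K40, 49J40, 90C33, 65N30, 68U10

## 1. Introduction

The selection of total variation weights by bilevel optimization was proposed in [10, 20]. In function space, optimality systems are usually obtained by adding a small diffusion and smoothing the total variation [10, 24]. Removing the smoothing leads to conditions of Clarke type [8]. For a fixed number of pixels more is known: M-stationarity was obtained in [11], and algorithms based on nonsmooth adjoints appear in [22].

De los Reyes [9] wrote the image gradient and the dual variable in polar coordinates. This turns the discrete problem into a *Mathematical Program with Complementarity Constraints (MPCC)* and gives M- and S-stationarity under rank hypotheses. The infinite-dimensional MPCC is formulated in [9, Section 3.2], where its analysis is left open.

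Two questions remain. Which stationarity system holds in function space? And do the discrete derivatives and stationary points, which are what a solver sees, approximate the continuous ones? Convergence of the denoised images does not settle the second question. Projections onto inscribed polygons converge to the projection onto a disc, while their derivatives keep oscillating. Here the linearized problem has the coefficient $1/|\nabla u|$, and each flat cell imposes a rigid constraint, so a small number of cells could have a large effect.

We address both questions for the model of [9], with data in $BV\cap L^\infty$.

- Positive local minimizers are M-stationary (Theorem 3.4), but need not be S-stationary (Example 3.5).
- Forward difference and finite element hypergradients converge strongly as functions of the weight (Theorem 4.1).
- For quasi-uniform finite elements, limits of S-stationary points satisfy a system of Clarke type. Under strict complementarity, with finitely many nonflat components, discrete stationary points can only converge to a zero of the continuous hypergradient (Theorem 5.1).

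The polar variables drive the proofs. An estimate for the radial variable $|\nabla u|$ shows that the flat and nonflat regions decouple in the linearized problem. This gives an energy identity along the regularization path, which rules out oscillation of the discrete derivatives. For Theorem 5.1 we also show that finite element solutions are flat to infinite order inside the active set.

The closest continuous results that we know are those of Christof and Meyer [6, 7]. The formula in Proposition 3.1, which we use as a tool, is obtained for Mosolov's problem in [6] under structural assumptions on the flat set. Pointwise M-stationarity for scalar complementarity in Lebesgue spaces is due to Harder and Wachsmuth [19]. Limits of discrete stationary points were studied for the obstacle problem in [15]. We are not aware of an earlier mesh convergence theorem for unsmoothed isotropic total variation hypergradients.

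Section 2 states the problem and proves the decoupling. Section 3 contains the stationarity conditions. Sections 4 and 5 treat mesh refinement, and Section 6 discusses what remains open.

## 2. Problem Statement and Reformulation

The following is assumed throughout.

**Assumption.** The domain $\Omega\subset\mathbb R^2$ is bounded and convex, $\mu>0$, $f\in BV(\Omega)\cap L^\infty(\Omega)$, and $\mathcal J:L^2(\Omega)\to\mathbb R$ is continuously differentiable.

Let $a(v,w)=\int_\Omega\mu\nabla v\cdot\nabla w+vw$ and $TV(v)=\int_\Omega|\nabla v|$, and let $(\cdot,\cdot)$ be the $L^2$ product. The problem is

$$\min_{\alpha>0}\ j(\alpha):=\mathcal J(u_\alpha),\qquad u_\alpha=\operatorname*{arg\,min}_{v\in H^1(\Omega)}\ \tfrac12a(v,v)-(f,v)+\alpha TV(v).\tag{2.1}$$

By strong convexity, $\alpha\mapsto u_\alpha$ is Lipschitz into $H^1$. We call $j'$ the *hypergradient*. The solution $u=u_\alpha$ is characterized by the existence of a *dual* $q$, in general not unique, with

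$$|q|\le1,\qquad q\cdot\nabla u=|\nabla u|,\qquad a(u,v)+\alpha\int q\cdot\nabla v=(f,v)\quad\forall v\in H^1.\tag{2.2}$$

With the radial variable $r=|\nabla u|$, the complementarity constraint of [9] reads $0\le r\perp1-|q|\ge0$.

Write $\xi^\perp=(-\xi_2,\xi_1)$ and $\{v,w\}=\nabla^\perp v\cdot\nabla w$. Set $I=\{r>0\}$, $Z=\{r=0\}$, $\tau=q^\perp$ and $\partial_\tau=\tau\cdot\nabla$. The linearized problem involves

$$Q(v,w)=\int_I\frac{\partial_\tau v\,\partial_\tau w}{r},\qquad b=a+\alpha Q,\qquad W=\{v\in H^1:Q(v,v)<\infty\}.$$

The space $W$ is a Hilbert space with product $b$. We also need

$$\begin{aligned}
W_0&=\{v\in W:\nabla v=0\text{ a.e. on }Z\},\\
W_c&=\{v\in H^1:\nabla v=0\text{ a.e. on }\{r\le t\}\text{ for some }t>0\},\\
\mathcal C&=\{v\in W:|\nabla v|=q\cdot\nabla v\text{ a.e. on }Z\}.
\end{aligned}$$

By (2.2), neither $\int q\cdot\nabla v$ nor the critical cone $\mathcal C$ depends on the choice of $q$.

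We repeatedly use the following fact. If $F_n\rightharpoonup F$ in $L^2$, and the matrix fields $M_n$ are uniformly bounded and converge to $M$ in measure, then

$$M_nF_n\rightharpoonup MF,\qquad\text{so}\qquad\|MF\|_{L^2}\le\liminf\|M_nF_n\|_{L^2}.\tag{2.3}$$

For weights involving $1/r$, we apply (2.3) on $\{r>\delta\}$ and then let $\delta\downarrow0$.

### 2.1. An Estimate for the Radial Variable

The $H^2$ bound below goes back to Brezis [5].

**Lemma 2.1.** *We have $\|u\|_{H^2}\le C$, with $C$ independent of $\alpha$. For every $\varepsilon>0$,*

$$\int_{\{0<r<\varepsilon\}}\Big(\mu|D^2u|^2+\alpha\frac{|\partial_\tau r|^2}{r}\Big)\le\varepsilon\,|Df|(\Omega).\tag{2.4}$$

*Proof.* First let $\Omega$ and $f$ be smooth, and replace $|\xi|$ by $\rho=(|\xi|^2+\eta^2)^{1/2}$. The solution is smooth and satisfies
$$-\operatorname{div}\mathsf A(\nabla u)+u=f,\qquad\partial_nu=0,\qquad\mathsf A(\xi)=(\mu+\alpha/\rho)\xi .$$
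Let $\mathsf B(\xi)=\xi/\max(|\xi|,\varepsilon)$ and multiply by $-\operatorname{div}\mathsf B(\nabla u)$. Both vector fields are tangent to $\partial\Omega$. Integration by parts [17, Section 3.1] gives

$$\int\operatorname{tr}(\mathsf A'D^2u\,\mathsf B'D^2u)+\int_{\partial\Omega}\kappa\,\mathsf A\cdot\mathsf B+\int\nabla u\cdot\mathsf B=\int\nabla f\cdot\mathsf B,$$

where $\kappa\ge0$ is the curvature of the boundary.

All three integrands on the left are nonnegative. On $\{0<r<\varepsilon\}$, the first is at least $\varepsilon^{-1}(\mu|D^2u|^2+\alpha|D^2u\,\tau|^2/\rho)$, where $\tau=\nabla^\perp u/r$. Since $|D^2u\,\tau|\ge|\partial_\tau r|$ and $|\mathsf B|\le1$, we obtain the regularized version of (2.4). Choosing $\mathsf B(\xi)=\xi$ instead gives $\mu\|D^2u\|_{L^2}^2\le-(f,\Delta u)$, and hence the $H^2$ bound.

In general, exhaust $\Omega$ by smooth convex domains $\Omega_n\Subset\Omega$, let $\eta_n\to0$, and mollify $f$ so that $\int_{\Omega_n}|\nabla f_n|\le|Df|(\Omega)$. The solutions converge to $u$ weakly in $H^2_{\rm loc}$, because every limit minimizes the energy in (2.1). Their gradients converge in measure, and (2.3) gives the assertion. ∎

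### 2.2. Decoupling of the Flat Set

The next proof flattens a function on a small set of its values. This device is used for stream functions in [12].

**Lemma 2.2.** *For every $v\in W$, the field $1_Z\nabla v$ is the gradient of a function $v^Z\in H^1$. Moreover, $W_c$ is dense in $W_0$.*

*Proof.* On $I$ we have $|\{r,v\}|\le|\nabla r||\partial_\tau v|+|\partial_\tau r||\nabla v|$. By (2.4) and the Cauchy–Schwarz inequality,

$$\frac1\varepsilon\int_{\{0<r<\varepsilon\}}|\{r,v\}|\le C\Big(\int_{\{0<r<\varepsilon\}}|\nabla v|^2+\frac{|\partial_\tau v|^2}{r}\Big)^{1/2}\to0\qquad(\varepsilon\downarrow0).\tag{2.5}$$

The area formula holds for the Sobolev map $F=(r,v)$ on a $\sigma$-compact set $\Omega_0$ of full measure [18]. Put $N_t=\{s:(t,s)\in F(\Omega_0)\}$. Then (2.5) gives $\int_0^\varepsilon|N_t|\,dt=o(\varepsilon)$.

We claim that, for almost every $t>0$, the field
$$G_t=1_{\{r>t\}}1_{\{v\notin N_t\}}\nabla v$$
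is curl free. Take $\varphi\in C_c^\infty(\Omega)$, $\theta\in C_c(\mathbb R)$, and $\zeta$ with $\zeta(0)=0$ and $\zeta'\in C_c(0,\infty)$. Integration by parts and the area formula give

$$\int\zeta(r)\theta(v)\{v,\varphi\}=\int\varphi\,\zeta'(r)\theta(v)\{r,v\}=\iint\zeta'(t)\theta(s)\,n_\varphi(t,s)\,ds\,dt,$$

where $n_\varphi\in L^1(\mathbb R^2)$ vanishes outside $F(\Omega_0)$. Thus, for almost every $t$ and countable dense families of $\varphi$ and $\theta$,

$$\int_{\{r>t\}}\theta(v)\{v,\varphi\}=\int\theta(s)\,n_\varphi(t,s)\,ds .$$

Both sides are finite measures applied to $\theta$, so the equality extends to bounded Borel functions. Taking $\theta=1_{\mathbb R\setminus N_t}$ proves the claim.

Choose such values $t_n\downarrow0$ with $|N_{t_n}|\to0$. Then $G_{t_n}=\nabla v_n$ for some $v_n\in W_c$ with the same mean as $v$. By the coarea formula, the image of $|\nabla v|\,dx$ under $v$ is absolutely continuous. Hence $G_{t_n}\to1_I\nabla v$ in measure. By dominated convergence, $v_n$ converges in $W$ to a function with gradient $1_I\nabla v$. Both assertions follow. ∎

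## 3. Stationarity Conditions

**Proposition 3.1.** *For every $\alpha>0$, the quotients $(u_{\alpha\pm t}-u_\alpha)/t$ converge in $H^1$, as $t\downarrow0$, to*

$$z^\pm=\operatorname*{arg\,min}_{v\in\mathcal C}F(v),\qquad F(v)=\tfrac12b(v,v)\pm\int q\cdot\nabla v .$$

*Proof.* The quotient $z_t$ is bounded in $H^1$. By (2.2), it minimizes

$$F_t(v)=\tfrac12a(v,v)\pm\int q\cdot\nabla v+\frac{\alpha\pm t}{t^2}\int\big(|\nabla u+t\nabla v|-q\cdot(\nabla u+t\nabla v)\big).$$

In particular $F_t(z_t)\le0$. Let $z$ be a weak limit point. Since $\int_Z(|\nabla z_t|-q\cdot\nabla z_t)\le Ct$, we have $|\nabla z|=q\cdot\nabla z$ on $Z$. On $I$, use $|\xi|-q\cdot\xi\ge(\tau\cdot\xi)^2/(2|\xi|)$ and (2.3). This gives $z\in\mathcal C$ and $F(z)\le\liminf F_t(z_t)$, term by term.

Now let $v\in\mathcal C$ have zero gradient on $\{0<r\le\delta\}$ for some $\delta>0$. The last integrand in $F_t(v)$ vanishes on $\{r\le\delta\}$ and is at most $t^2|\nabla v|^2/(2r)$ elsewhere. Dominated convergence gives $F_t(v)\to F(v)$. By Lemma 2.2, such functions are dense in $\mathcal C$, so $\limsup F_t(z_t)\le\min_{\mathcal C}F$. Hence $z=z^\pm$ and $a(z_t,z_t)\to a(z,z)$. ∎

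**Corollary 3.2 (energy identity).** *Let $u'_\alpha=du_\alpha/d\alpha$, and let $Q_\alpha$ be the form associated with $u_\alpha$. For $0<\alpha_0<\alpha_1$,*

$$\int_{\alpha_0}^{\alpha_1}\big(a(u'_\alpha,u'_\alpha)+\alpha Q_\alpha(u'_\alpha,u'_\alpha)\big)\,d\alpha=TV(u_{\alpha_0})-TV(u_{\alpha_1}).\tag{3.1}$$

*Proof.* For almost every $\alpha$, both $u_\alpha$ and $TV(u_\alpha)$ are differentiable. Then $u'=z^+=-z^-$ lies in $\mathcal C\cap(-\mathcal C)=W_0$, and so $b(u',u')=-\int q\cdot\nabla u'$. The function $\beta\mapsto TV(u_\beta)-\int q\cdot\nabla u_\beta$ is minimal at $\alpha$. Therefore $\int q\cdot\nabla u'=\frac{d}{d\alpha}TV(u_\alpha)$. ∎

### 3.1. The Biactive Set

Let $\mathcal C_Z=\{v\in\mathcal C:\nabla v=0\text{ on }I\}$. Let $w\in\mathcal C_Z$ be the sum of a dense sequence in $\mathcal C_Z$, taken with rapidly decreasing positive coefficients. Define
$$B_*=\{\nabla w\ne0\}.$$
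Up to null sets, $B_*$ is the part of $Z$ on which critical directions can have nonzero gradient. It lies in the biactive set $Z\cap\{|q|=1\}$ of every dual, and all duals agree on it. For measurable $E\subset B_*$, put

$$X_E=\{v\in W:\ \nabla v=0\text{ on }Z\setminus E,\ \ \nabla v\in\operatorname{span}(q)\text{ on }E\}.$$

For $v\in X_{B_*}$ we write $\nabla v^Z=m_v\nabla w$.

By Lemma 2.1, $g=-\operatorname{div}q$ belongs to $L^2$, and $TV(w)=(g,w)$. By the coarea formula, almost every set $\{w>s\}$ minimizes $\operatorname{Per}(F;\Omega)-\int_Fg$. By the Hölder and isoperimetric inequalities, it therefore minimizes perimeter in small balls up to a factor that tends to one with the radius. The boundary $\Gamma_s$ in $\Omega$ of such a planar set is locally a bi-Lipschitz curve [3].

Call a Borel set $E\subset B_*$ *saturated* if, for almost every $s$, the function $1_E$ is $\mathcal H^1$-a.e. constant on each component of $\Gamma_s$. The following argument adapts the disintegration along level curves used in [2].

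**Lemma 3.3.** *Let $v\in X_{B_*}$. For almost every $s$, $m_v$ is $\mathcal H^1$-a.e. constant on each component of $\Gamma_s$. If $E$ is saturated, then $1_E\nabla v$ is a gradient.*

*Proof.* Since $\{w,v^Z\}=0$, the field $\theta(w)\nabla v^Z$ is curl free for all $\theta\in C_c^1(\mathbb R)$. The coarea formula then gives, for almost every $s$,
$$\int_{\Gamma_s}m_v\,\partial_\tau\varphi\,d\mathcal H^1=0\qquad\forall\varphi\in C_c^\infty(\Omega).$$
As $\tau$ is the oriented unit tangent of $\Gamma_s$, the function $m_v$ is locally constant along it. The same identity thus holds for $1_Em_v$. Integrating over $s$ shows that $1_E\nabla v$ is curl free. ∎

### 3.2. M-Stationarity

**Theorem 3.4.** *Let $\alpha>0$ be a local minimizer of (2.1). There are $p\in X_{B_*}$ and $\gamma\in L^2(B_*)$ such that*

$$\begin{aligned}
b(p,v)+\int_{B_*}\gamma\,q\cdot\nabla v&=(\mathcal J'(u),v)&&\forall v\in X_{B_*},\\
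\int_\Omega q\cdot\nabla p&=0,\\
\gamma\,(q\cdot\nabla p)&=0&&\text{a.e. on }B_* .
\end{aligned}\tag{3.2}$$

This is the weak form of the M-stationarity system in [9, Section 3.1]. The multiplier $\varphi$ of that system equals $\alpha\tau\,\partial_\tau p/r$ on $I$, and $\gamma$ is its component along $q$ on $B_*$. The remaining components are unrestricted there. We eliminate them through the choice of test functions and do not assert that they are functions.

*Proof.* For a saturated set $E$, let $p_E\in X_E$ solve $b(p_E,v)=(\mathcal J'(u),v)$ for all $v\in X_E$. Set $H(E)=-\int q\cdot\nabla p_E$.

The sets $E^\pm=\{m_{z^\pm}>0\}$ are saturated. The functional
$$\lambda^\pm(v)=b(z^\pm,v)\pm\int q\cdot\nabla v$$
is nonnegative on $\mathcal C$, and it vanishes at $z^\pm$ and on $W_0$.

We show that it vanishes on $X_{E^\pm}$. Given $v$ in this space, Lemma 3.3 provides $v_n$ with $\nabla v_n=1_{\{|m_v|\le nm_{z^\pm}\}}\nabla v^Z$. Both $nz^\pm+v_n$ and $nz^\pm-v_n$ lie in $\mathcal C$, so $\lambda^\pm(v_n)=0$. Passing to the limit and using $v-v^Z\in W_0$ gives $\lambda^\pm(v)=0$.

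Taking $v=p_{E^\pm}$, we find
$$H(E^+)=j'(\alpha;1)\ge0,\qquad H(E^-)=-j'(\alpha;-1)\le0 .$$

Join these two sets by the saturated sets
$$E_s=(E^+\cap\{w<s\})\cup(E^-\cap\{w\ge s\}),\qquad s\in[-\infty,\infty].$$
They depend continuously on $s$ in measure, because $B_*\cap\{w=s\}$ is null. Let $s_n\to s$. Weak limits of elements of $X_{E_{s_n}}$ lie in $X_{E_s}$. Conversely, each $v\in X_{E_s}$ is the strong limit of functions with gradients $1_{I\cup E_{s_n}}\nabla v$. Thus $p_{E_{s_n}}\rightharpoonup p_{E_s}$, and $H(E_s)$ is continuous. Choose $E=E_s$ with $H(E)=0$ and put $p=p_E$.

Every $v\in X_{B_*}$ is the sum of an element of $X_E$ and a function of mean zero with gradient $1_{B_*\setminus E}\nabla v$. Therefore
$$|(\mathcal J'(u),v)-b(p,v)|\le C\|q\cdot\nabla v\|_{L^2(B_*\setminus E)} .$$
The Hahn–Banach and Riesz theorems give $\gamma\in L^2(B_*)$ that vanishes on $E$ and satisfies the first equation. Since $\nabla p=0$ on $B_*\setminus E$, (3.2) follows. ∎

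The proof uses only the intermediate value theorem, so (3.2) also holds at local maximizers. S-stationarity would replace its last line by $\gamma\ge0$ and $q\cdot\nabla p\ge0$ on $B_*$. That stronger condition is not necessary for a minimum.

**Example 3.5.** Let $\Omega=(0,1)^2$, $k(x)=\min(1,3x,3-3x)$ and $f=-k'(x_1)$. Then $u_\alpha=0$ for $\alpha\ge1$. At $\alpha=1$, a dual is $q=(k,0)$. The cone $\mathcal C$ consists of the nondecreasing $H^1$ functions of $x_1$ whose derivative vanishes outside $[\frac13,\frac23]$.

The derivative $z^-$ is nonzero and has mean zero. Choose $v_0\in\mathcal C$ of mean zero and linearly independent of $z^-$. Choose $e\in L^2$ of mean zero with $(e,z^-)>0>(e,v_0)$. For $\mathcal J(u)=\frac12\|u+e\|_{L^2}^2$, the weight $\alpha=1$ is a local minimizer.

If it were S-stationary, the second equation in (3.2) would force $p$ to be constant. Testing with $v_0$ would then give $(e,v_0)\ge0$, a contradiction.

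## 4. Convergence of Hypergradients

We consider two discretizations.

**(FD)** The domain is a rectangle divided into square pixels of side $h$. The space $V_h$ consists of pixelwise constant functions. On $V_h$, the symbol $\nabla$ denotes forward differences, set to zero across the boundary.

**(FE)** The domain is a convex polygon with a shape-regular, quasi-uniform triangulation of size $h$. The space $V_h$ consists of continuous piecewise affine functions.

Let $u_{h,\alpha}$ minimize the lower-level energy in $V_h$, and put $j_h(\alpha)=\mathcal J(u_{h,\alpha})$. Define $r_h,q_h,Q_h,b_h,W_{0,h}$ and $\mathcal C_h$ as in Section 2, with $q_h$ cellwise constant. A cell is *flat* if $r_h=0$ on it.

In both schemes, every pair $(v,\nabla v)$ with $v\in H^1$ is a strong $L^2$ limit of discrete pairs, and every weak limit of discrete pairs has this form. Strong convexity therefore gives
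$$(u_{h,\alpha},\nabla u_{h,\alpha})\to(u_\alpha,\nabla u_\alpha)\quad\text{in }L^2 .$$
These maps are uniformly Lipschitz in $\alpha$, so the convergence is locally uniform.

For almost every $\alpha$, the derivative $z_h=u'_{h,\alpha}$ exists and lies in $W_{0,h}$. Indeed, a Lipschitz function has zero derivative almost everywhere on its zero set. Differentiating the discrete version of (2.2) gives

$$b_h(z_h,v)=-\int q_h\cdot\nabla v\qquad\forall v\in W_{0,h}.\tag{4.1}$$

At these weights we obtain the usual adjoint formula

$$j_h'(\alpha)=-\int q_h\cdot\nabla p_h,\qquad p_h\in W_{0,h},\quad b_h(p_h,v)=(\mathcal J'(u_{h,\alpha}),v)\quad\forall v\in W_{0,h}.\tag{4.2}$$

**Theorem 4.1.** *For either discretization, all $0<\alpha_0<\alpha_1$ and all $1\le s<\infty$,*

$$\int_{\alpha_0}^{\alpha_1}\Big(\|u'_{h,\alpha}-u'_\alpha\|_{L^2}+\|\nabla u'_{h,\alpha}-\nabla u'_\alpha\|_{L^2}+|j_h'(\alpha)-j'(\alpha)|\Big)^s\,d\alpha\to0 .$$

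*Proof.* Test (4.1) with $z_h$ and integrate in $\alpha$:

$$\int_{\alpha_0}^{\alpha_1}\big(a(z_h,z_h)+\alpha Q_h(z_h,z_h)\big)\,d\alpha=TV(u_{h,\alpha_0})-TV(u_{h,\alpha_1}).$$

The right side converges to that of (3.1).

On $(\alpha_0,\alpha_1)\times\Omega$, we have $(z_h,\nabla z_h)\rightharpoonup(u',\nabla u')$ in $L^2$ and $\nabla u_h\to\nabla u$ in measure. By (2.3), each of the two terms on the left has lower limit at least its continuous counterpart. By (3.1), their sum converges to the sum of those counterparts. Hence each term converges separately.

Convergence of $\int a(z_h,z_h)\,d\alpha$ turns weak convergence into strong convergence. The uniform Lipschitz bound extends it to all $s<\infty$. Finally, $j_h'=(\mathcal J'(u_h),z_h)$, and $\mathcal J'(u_h)$ converges uniformly in $\alpha$. ∎

For example, if $j'\le-c<0$ on a compact interval, the weights there at which $j_h'\ge-c/2$ form a set whose measure tends to zero. This set could still contain discrete stationary points, which we study next.

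## 5. Convergence of Stationary Points

This section concerns (FE). Fix $\alpha_h\to\alpha>0$ and write $u=u_\alpha$ and $u_h=u_{h,\alpha_h}$.

We use a theorem of Tsubouchi [23]: a planar weak solution of $-\mu\Delta u-\alpha\operatorname{div}(\nabla u/|\nabla u|)=F$, with $F\in L^s$ and $s>2$, is continuously differentiable in the interior. It applies with $F=f-u$, so $I$ is open. Define the open *active set*

$$A=\{x\in\Omega:\ |q|\le1-\delta\text{ a.e. near }x,\text{ for some dual }q\text{ and some }\delta>0\}.$$

Clearly $A\subset\operatorname{int}Z$. We call $\alpha$ *regular* if $A=\operatorname{int}Z$ (strict complementarity) and $I$ has finitely many connected components. No smoothness of $\partial Z$ is required.

We call $\alpha_h$ *S-stationary* if there are a discrete dual $q_h$ and $p_h\in\mathcal C_h$ with

$$b_h(p_h,v)\le(\mathcal J'(u_h),v)\quad\forall v\in\mathcal C_h,\qquad\int q_h\cdot\nabla p_h=0.\tag{5.1}$$

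The S-stationarity system of [9] implies (5.1).

**Theorem 5.1.** *Consider (FE), with $\alpha_h\to\alpha>0$.*

*(a) Suppose that the $\alpha_h$ are S-stationary. Along a subsequence, $q_h$ converges weakly-$*$ to a dual $q$, and $p_h$ converges weakly in $H^1$ to some $p\in W$. These limits satisfy*

$$\begin{gathered}
\nabla p=0\ \text{ a.e. on }\{|q|<1\},\qquad\nabla p\in\operatorname{span}(q)\ \text{ a.e. on }Z,\\
b(p,v)=(\mathcal J'(u),v)\quad\forall v\in W_0,\qquad b(p,p)\le(\mathcal J'(u),p),
\end{gathered}\tag{5.2}$$

*and $\int q\cdot\nabla p=0$.*

*(b) Suppose that $\alpha$ is regular. Then $j$ is differentiable at $\alpha$, and the Clarke subdifferentials satisfy*
$$\max\{|g-j'(\alpha)|:g\in\partial j_h(\alpha_h)\}\to0 .$$
*If the $\alpha_h$ are local minimizers, Clarke stationary points or S-stationary points, then $j'(\alpha)=0$.*

There are two difficulties. Spurious flat cells might make the discrete linearization too rigid. Cells with tiny nonzero gradient inside $A$ might make it too flexible. We treat these in turn.

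### 5.1. Discrete Test Functions

Let $\Pi_0$ denote cell averaging and $\Pi_1$ nodal interpolation. We need a rate better than the classical $h^{1/2}$ of [16].

**Lemma 5.2.** *Locally uniformly in $\beta>0$, we have $\|u_{h,\beta}-u_\beta\|_{H^1}\le Ch^{2/3}$. Consequently $\|r_h\|_{L^4}\le C$ and $\|r_h\|_{L^\infty}\le Ch^{-1/2}$.*

*Proof.* In this proof, $u,r,q$ refer to the weight $\beta$. Put $\eta=\nabla(\Pi_1u-u)$. Then $\|\eta\|_{L^2}\le Ch$, and $\|\eta\|_{L^1(T)}\le Ch\|D^2u\|_{L^1(T)}$ on each cell $T$. Comparing energies and using (2.2), we get

$$\|u_{h,\beta}-u\|_{H^1}^2\le Ch^2+C\int\big(|\nabla\Pi_1u|-q\cdot\nabla\Pi_1u\big)\le Ch^2+C\int\min\Big(|\eta|,\frac{|\eta|^2}{r}\Big).$$

The set $M=\{|r-\Pi_0r|\ge\varepsilon\}$ has measure at most $Ch^2/\varepsilon^2$. Thus $M\cup\{r\ge\varepsilon\}$ contributes at most $Ch^2/\varepsilon$ to the last integral.

The remainder lies in $\{\Pi_0r<2\varepsilon\}$. This is a union of cells contained in $M\cup\{r<3\varepsilon\}$. By (2.4), it contributes at most $Ch(\sqrt\varepsilon+h/\varepsilon)$. Take $\varepsilon=h^{2/3}$. The other bounds follow from inverse estimates and $H^2\subset W^{1,4}$. ∎

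**Lemma 5.3.** *Let $v\in H^1$ satisfy $\nabla v=0$ on $\{r\le4t\}$, where $t>0$. There are $v_h\in V_h$ with $v_h\to v$ in $H^1$ and $\nabla v_h=0$ on $\{r_h<t\}$.*

*Proof.* Let $\rho_h=\Pi_0|\nabla u_{\alpha_h}|$, so that $\rho_h\to r$ in $L^2$. Call a cell *bad* if $r_h<t$ and $\rho_h\ge2t$ on it. By Lemma 5.2 there are $O(h^{-2/3})$ bad cells, with total perimeter $O(h^{1/3})$.

Fix $w\in C^\infty(\overline\Omega)$ with $\|w-v\|_{H^1}\le\delta$. By the $H^2$ bound, the jumps of $\rho_h$ across edges satisfy $\sum_e[\rho_h]_e^2\le C$. The Cauchy–Schwarz inequality gives

$$\int_{2t}^{3t}\int_{\Omega\cap\partial\{\rho_h<s\}}|\nabla w|\,d\mathcal H^1ds\le C\|\nabla w\|_{L^2(\{\rho_h<3t\})}+o(1)\le C\delta+o(1).$$

Here $C$ is independent of $w$, and $o(1)$ refers to $h\to0$ with $w$ fixed. Let $U$ be the union of the bad cells and $\{\rho_h<s\}$, for a suitable $s\in(2t,3t)$. Then $U\supset\{r_h<t\}$, and $N=w(\Omega\cap\partial U)$ has measure at most $C\delta+o(1)$.

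Define $\psi$ by $\psi'=1_N$ and $\psi(0)=0$. The function $w-\psi(w)$ is constant on each interior edge of $\partial U$. Therefore $1_{\Omega\setminus U}\nabla\Pi_1(w-\psi(w))$ has no tangential jumps. It is the gradient of some $v_h\in V_h$, which we choose with the same mean as $v$.

We claim that
$$\|\nabla\Pi_1\psi(w)\|_{L^2}\le C\|\nabla\psi(w)\|_{L^2}+o(1).\tag{5.3}$$
On a cell $T$ we have $|\nabla\Pi_1\psi(w)|\le C|N\cap w(T)|/h\le C\max_T|\nabla w|$. Let $B_T$ be a closed disc of radius $2h$ centred in $T$. The cells for which $B_T$ meets $\partial\Omega$ or contains a critical point of $w$ contribute $o(1)$. For any other cell, every level curve of $w$ that meets $T$ reaches $\partial B_T$. The coarea formula then gives $h|N\cap w(T)|\le\int_{B_T}|\nabla\psi(w)|$. Squaring and summing proves (5.3).

Now let $\delta=\delta_h\to0$ slowly. Then $w\to v$ in $H^1$, while $\psi(w)$ is bounded in $H^1$ and tends to zero uniformly. Hence
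$$\|\nabla\psi(w)\|_{L^2}^2=\int\nabla\psi(w)\cdot\nabla w\to0 .$$
Also $\int_U|\nabla v|^2\to0$. Thus $v_h\to v$ in $H^1$. ∎

### 5.2. The Active Set

Let $Y=\nabla y$, where $-\Delta y=f-u$ with homogeneous Neumann condition, and put $G=Y-\mu\nabla u$. Both fields lie in $H^1$ and are continuous in $\Omega$. The formula $\alpha q=G+\nabla^\perp\Psi$ identifies the duals with the *potentials*

$$\mathcal P=\{\Psi\in H^1_0(\Omega):|G+\nabla^\perp\Psi|\le\alpha\}.$$

This set is convex and compact in $C(\overline\Omega)$. The complement of $A$ plays the role of the Aubry set of this inequality. The next lemma adapts ideas from that theory [13, 14].

**Lemma 5.4.** *(i) Every dual has $|q|=1$ a.e. outside $A$.*

*(ii) If $D$ is the difference of two potentials, then $D(\overline\Omega\setminus A)$ is a compact null set.*

*(iii) Some $\hat\Psi\in\mathcal P$ is smooth in $A$, and its dual satisfies $|\hat q|<1$ there.*

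*Proof.* Let $x_0\in\Omega\setminus A$. Take a small closed ball $B$ about $x_0$ on which $|G-G(x_0)|\le\alpha/2$. Let $d$ be the largest Lipschitz function on $B$ with $d(x_0)=0$ and $|G+\nabla^\perp d|\le\alpha$. Every potential satisfies $\Psi-\Psi(x_0)\le d$.

Equality must hold somewhere on $\partial B$. Otherwise, let $\ell$ be affine with $\ell(x_0)=0$ and $\nabla^\perp\ell=-G(x_0)$. For small $\varepsilon$, replace $\Psi$ in $B$ by
$$\min\big(\Psi,\ \Psi(x_0)-\varepsilon+(1-\varepsilon)d+\varepsilon\ell\big).$$
This is a potential whose dual has modulus at most $1-\varepsilon/2$ near $x_0$, contrary to $x_0\notin A$.

(i) Suppose that $\Psi$ is differentiable at $x_0$ and $|G+\nabla^\perp\Psi|(x_0)<\alpha$. Then, for some $\varepsilon>0$ and all small $B$,
$$d(x)\ge\nabla\Psi(x_0)\cdot(x-x_0)+\varepsilon|x-x_0| .$$
This excludes equality on $\partial B$ for small radii, and (i) follows.

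(ii) By (i), applied also to averages, all duals agree a.e. outside $A$. So the Lipschitz function $D$ has $\nabla D=0$ a.e. there. By the coarea formula, $\mathcal H^1((\Omega\setminus A)\cap\{D=c\})=0$ for almost every $c$.

Apply the equality statement to $\sum_{n\ge1}2^{-n}\Psi_n$, with $(\Psi_n)$ dense in $\mathcal P$. We obtain $x_1\in\partial B$ such that $\Psi(x_1)-\Psi(x_0)=d(x_1)$ for all $\Psi\in\mathcal P$. Thus $D(x_1)=D(x_0)$. Moreover $x_1\notin A$, since otherwise some potential could be perturbed at $x_1$ while keeping its value at $x_0$. Such a point exists at every small distance from $x_0$. Hence $D(x_0)$ is one of the exceptional values of $c$. Since $D=0$ on $\partial\Omega$, (ii) follows.

(iii) A countable convex combination of duals has modulus locally bounded away from $1$ in $A$. Mollify its potential using a locally finite partition of unity in $A$. As $G$ is continuous, sufficiently small radii preserve the strict inequality. ∎

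We now introduce discrete potentials. Let $CR_0$ be the space of cellwise affine functions that are continuous at interior edge midpoints $m_e$ and vanish at boundary midpoints. Gradients of these functions are taken cellwise. For $\Phi\in CR_0$ and a cellwise constant field $\omega$,

$$\int\nabla^\perp\Phi\cdot\omega=\sum_e\pm|e|\,\Phi(m_e)\,[\omega\cdot t_e]_e,\tag{5.4}$$

where $t_e$ is the unit tangent of $e$. The space of cellwise constant fields is the orthogonal sum $\nabla V_h\oplus\nabla^\perp CR_0$ [4].

Define $Y_h$ like $Y$, with $u_h$ in place of $u$. Then $Y_h\to Y$ in $H^1$ and locally uniformly. By the discrete version of (2.2),

$$\sigma_h:=\mu\nabla u_h+\alpha_hq_h=\Pi_0Y_h+\nabla^\perp\Psi_h\qquad\text{for some }\Psi_h\in CR_0 .$$

By Lemma 5.2, $\nabla\Psi_h$ is bounded in $L^4$. Averaging at interior vertices gives a bounded sequence in $W_0^{1,4}$, at uniform distance $O(h^{1/2})$ from $\Psi_h$. Along a subsequence, therefore, $\Psi_h\to\Psi\in\mathcal P$ uniformly, and $q_h$ converges weakly-$*$ to the dual $q$ of $\Psi$.

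**Lemma 5.5.** *For every compact $K\subset A$ and every $n$, we have $\|r_h\|_{L^\infty(K)}=O(h^n)$.*

*Proof.* It suffices to argue along subsequences as above. We construct a competing flux that is nearly feasible and has slack on $K$.

Put $D=\Psi-\hat\Psi$ and $N=D(\overline\Omega\setminus A)$. Choose $\chi\in C_c^\infty(A;[0,1])$ equal to $1$ near $K$. Recall that $G=Y$ in $A$, and fix $\varepsilon>0$ such that
$$|Y+\nabla^\perp\hat\Psi|+4\varepsilon|\nabla\chi|<\alpha\quad\text{in }A .$$

By Lemma 5.4(ii), there is a smooth $\Theta$ with $\Theta(0)=0$, $|\Theta|\le\varepsilon$, $0\le\Theta'\le1$, and $\Theta'=1$ near $N$. Let $P$ be smooth and convex, with $P=0$ on $(-\infty,-1]$ and $P'=1$ on $[1,\infty)$. Set
$$\Lambda(s,x)=s-\varepsilon P\big(s/\varepsilon+4\chi(x)-2\big),\qquad|s|\le\varepsilon .$$
Then $\Lambda=s$ where $\chi=0$, and $\partial_s\Lambda=0$ where $\chi=1$. Moreover,
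$$0\le\partial_s\Lambda\le1,\qquad\nabla_x\Lambda=-4\varepsilon(1-\partial_s\Lambda)\nabla\chi .$$

Let $\tilde\Psi_h\in CR_0$ interpolate $\hat\Psi+\Lambda(\Theta(\Psi_h-\hat\Psi),x)$ at the edge midpoints. Put $\tilde\sigma_h=\Pi_0Y_h+\nabla^\perp\tilde\Psi_h$.

Near $\overline\Omega\setminus A$, and for small $h$, we have $\chi=0$ and $\Theta'(\Psi_h-\hat\Psi)=1$. Hence $\tilde\sigma_h=\sigma_h$, except on cells contained in a fixed compact set $K'\subset A$. On those cells, the chain rule and Taylor's formula give

$$\tilde\sigma_h=\theta_h\sigma_h+(1-\theta_h)s_h+e_h,\qquad|s_h|\le\alpha_h-\delta,\qquad|e_h|\le Ch(1+r_h^2),$$

with a fixed $\delta>0$. Here $\theta_h\in[0,1]$ is the value of $\partial_s\Lambda\,\Theta'$ at the barycentre, and it vanishes on cells meeting $K$. The bound on $s_h$ uses $1-\partial_s\Lambda\le1-\theta_h$.

By (5.4), $\int(\sigma_h-\tilde\sigma_h)\cdot\nabla u_h=0$. Also $(\sigma_h-s_h)\cdot\nabla u_h\ge\delta r_h+\mu r_h^2$. Let $M_h(K)$ be the integral of $r_h+r_h^2$ over the cells meeting $K$. Using $r_h\le Ch^{-1/2}$, we obtain

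$$M_h(K)\le Ch\int_{K'}(r_h+r_h^3)\le Ch^{1/2}M_h(K').$$

Iterating with larger compact subsets of $A$ gives $M_h(K)=O(h^n)$ for every $n$. Cells have area comparable to $h^2$, so the uniform bound follows. ∎

### 5.3. Proof of Theorem 5.1

The adjoints in (4.2) and (5.1) both satisfy

$$p_h\in\mathcal C_h,\qquad b_h(p_h,v)=(\mathcal J'(u_h),v)\ \ \forall v\in W_{0,h},\qquad b_h(p_h,p_h)\le(\mathcal J'(u_h),p_h).$$

Consider any such sequence. Then $b_h(p_h,p_h)$ is bounded. Pass to a subsequence with $p_h\rightharpoonup p$ in $H^1$, and with $\Psi_h$ and $q_h$ converging as above.

*Step 1: the adjoint equation.* By (2.3), $p\in W$ and $b(p,p)\le(\mathcal J'(u),p)$. For $v\in W_c$, test with the functions $v_h$ of Lemma 5.3. The coefficient of $Q_h$ is bounded by $1/t$ where $\nabla v_h\ne0$, and it converges in measure where $\nabla v\ne0$. Thus $b(p,v)=(\mathcal J'(u),v)$. Lemma 2.2 extends this to $W_0$. The state equations also give

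$$\alpha_h\int q_h\cdot\nabla p_h=(f,p_h)-a(u_h,p_h)\to\alpha\int q\cdot\nabla p.\tag{5.5}$$

*Step 2: the biactive set.* Put $\beta_h=q_h^\perp\cdot\nabla p_h$, which vanishes on flat cells. Then
$$\Big(\int_Z|\beta_h|\Big)^2\le Q_h(p_h,p_h)\int_Zr_h\to0 .$$
On $\{|q|=1\}$ the convergence of $q_h$ is strong in $L^2$, because $|q_h|\le1$. Hence $q^\perp\cdot\nabla p=0$ on $Z\cap\{|q|=1\}$.

*Step 3: the active set.* By Lemma 5.5 and the bound on $Q_h(p_h,p_h)$, we have $\beta_h=O(h^n)$ locally uniformly in $A$, for every $n$. Reorient the gradient by setting
$$\omega_h=|q_h\cdot\nabla p_h|\,q_h .$$
Consider an edge $e$ in a compact subset of $A$, and write $\partial_e=t_e\cdot\nabla$. There are two cases.

- If $\partial_eu_h\ne0$, both adjacent cells are nonflat. On each, $\omega_h\cdot t_e=\operatorname{sgn}(\partial_eu_h)|\partial_ep_h|+O(h^n)$.
- If $\partial_eu_h=0$, then $\omega_h\cdot t_e=\partial_ep_h+O(h^n)$ on each adjacent cell. Indeed, $\omega_h=\nabla p_h$ on a flat cell, while $q_h\cdot t_e=0$ on a nonflat one.

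So the tangential jumps of $\omega_h$ are $O(h^n)$. Along a subsequence, $\omega_h\rightharpoonup\omega$ and $|\omega_h|\rightharpoonup\nu$ in $L^2$. In $A$ we have $\operatorname{curl}\omega=0$, $|\omega|\le\nu$ and $|\nabla p|\le\nu$.

For $\varphi\in C_c^\infty(A)$, apply (5.4) to the midpoint interpolant of $\varphi\Psi_h$. Its gradient is $\varphi\nabla\Psi_h+\Psi_h\nabla\varphi+O(h)$. Therefore
$$\lim\int\varphi\,\nabla^\perp\Psi_h\cdot\omega_h=-\int\Psi\,\nabla^\perp\varphi\cdot\omega=\int\varphi\,\nabla^\perp\Psi\cdot\omega .$$
Since $\alpha_hq_h-\nabla^\perp\Psi_h\to G$ strongly and $q_h\cdot\omega_h=|\omega_h|$, it follows that $\nu=q\cdot\omega$ in $A$. Consequently

$$\omega=\nu q\quad\text{and}\quad\nu(1-|q|)=0\qquad\text{a.e. in }A.\tag{5.6}$$

By Lemma 5.4(i), $\nabla p=0$ a.e. on $\{|q|<1\}$. This proves (5.2), and (5.5) completes part (a).

*Step 4: regular weights.* Let $I_1,\dots,I_m$ be the components of $I$. Their closures cover $\Omega\setminus A$. For $v\in W$, the function $v^Z$ equals a constant $c_i$ on $I_i$.

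A connected planar open set is nonthin at each boundary point [21], and an $H^1$ function is finely continuous quasi-everywhere [1]. Hence $v^Z$ takes values in $\{c_1,\dots,c_m\}$ quasi-everywhere outside $A$. In particular, $\nabla v^Z=0$ a.e. there. Using the dual $\hat q$, we conclude that $\mathcal C=W_0$. By Proposition 3.1, $j$ is differentiable at $\alpha$, with
$$j'(\alpha)=-\int q\cdot\nabla p_0,\qquad p_0\in W_0,\quad b(p_0,v)=(\mathcal J'(u),v)\quad\forall v\in W_0 .$$

It remains to show that $p=p_0$. With the constants $c_i$ belonging to $p^Z$, set
$$\kappa=\min\big(1,\operatorname{dist}(p^Z,\{c_1,\dots,c_m\})\big),$$
where $\kappa=1$ if $m=0$. The function $\kappa(\Psi-\hat\Psi)\in H^1_0(\Omega)$ vanishes quasi-everywhere outside $A$. It therefore belongs to $H_0^1(A)$ [1], and we may use it to test $\operatorname{curl}\omega=0$. Since $\omega$ and $\nabla\kappa$ are parallel, (5.6) gives

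$$0=\int_A\kappa\,\omega\cdot\nabla^\perp(\Psi-\hat\Psi)=\alpha\int_A\kappa\,\nu\,(1-q\cdot\hat q).$$

As $|\hat q|<1$ in $A$, we obtain $\kappa\nu=0$ there. Also $\nabla p^Z=0$ a.e. on $\{\kappa=0\}$. Thus $p\in W_0$, and Step 1 gives $p=p_0$.

The limit does not depend on the subsequence. By (5.5), $-\int q_h\cdot\nabla p_h\to j'(\alpha)$ for every sequence of the kind considered. This covers S-stationary points. It also shows that $j_h'(\alpha_h')\to j'(\alpha)$ whenever $\alpha_h'\to\alpha$ and (4.2) holds at $\alpha_h'$. The Clarke subdifferential is the convex hull of limits of derivatives along any set of full measure, so part (b) follows. ∎

## 6. Conclusions and Perspectives

For bounded data of bounded variation, the infinite-dimensional MPCC of [9] admits an M-stationarity system, while S-stationarity can fail. Its hypergradient is the strong limit, as a function of the weight, of the hypergradients computed from the unsmoothed discrete problems. For quasi-uniform finite elements, spurious stationary points cannot accumulate at a regular weight.

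The proofs use two space dimensions and a fixed $\mu>0$, and they concern one scalar weight. We have not shown that regularity can be weakened in Theorem 5.1(b), nor extended Theorem 5.1 to forward differences. The main remaining question is whether hypergradients also converge without artificial diffusion. The proof of Theorem 4.1 indicates what would suffice: an energy identity such as (3.1), together with lower semicontinuity of its curvature term.
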